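# On the Typical Order of Convergence of Quasi-Newton Methods for Constrained Optimization with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-step quasi-Newton sequential quadratic programming for problems with $n$ variables and $n-1$ equality constraints. The solution is assumed to satisfy the usual regularity and second order conditions, together with two generic conditions: the feasible curve has nonzero curvature, and the third derivative of the Lagrangian in the tangent direction is nonzero. The update is Powell's damped BFGS formula or, when the Hessian of the Lagrangian is positive definite, any fixed member of the convex Broyden class. For almost every positive definite initial matrix, and all starting points in an open set of density one at the solution, we prove Q-superlinear convergence with R-order exactly
$$\big((21+\sqrt{57})/2\big)^{1/7}=1.46197\ldots.$$
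The ratios of the logarithms of successive errors approach a cycle of period seven. Under the same assumptions, a correction that needs no further evaluations raises the typical order to the golden ratio.

## 1. Introduction

This paper concerns the speed at which quasi-Newton methods solve the problem

$$\text{(NLP)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Let $l(x,\lambda)=f(x)+\lambda^Tg(x)$. Starting from $x^0$ and a symmetric positive definite matrix $B_0$, these methods compute

$$B_ks_k+\nabla g(x^k)\lambda^{k+1}=-\nabla f(x^k),\qquad \nabla g(x^k)^Ts_k=-g(x^k),\tag{1.1}$$

and put $x^{k+1}=x^k+s_k$. Unless a safeguard intervenes, the next matrix satisfies

$$B_{k+1}s_k=y_k\equiv l_x(x^{k+1},\lambda^{k+1})-l_x(x^k,\lambda^{k+1}).\tag{1.2}$$

Let $L$ be the Hessian $l_{xx}$ at the solution, and let $P_k$ be the projection onto the null space of $\nabla g(x^k)^T$. Boggs, Tolle and Wang [2] showed that a linearly convergent run is Q-superlinear exactly when

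$$|P_k(B_k-L)s_k|=o(|s_k|).\tag{1.3}$$

They verified (1.3) for the BFGS and DFP updates when $L$ is positive definite, and asked what positive definite updates achieve when it is not. Their criterion was rederived by Stoer and Tapia [14], and extended by Bonnans [3] and by Fernández, Izmailov and Solodov [6]. For indefinite $L$, Powell [11] proved an R-superlinear rate for convergent runs of his damped BFGS method, under assumptions on the matrices. Tapia [15] and Byrd, Tapia and Zhang [5] obtained Q-superlinear rates with updates derived from an augmented Lagrangian. It is also known to help if the steps become tangent to the constraints; see the survey [1].

These results do not give an order of convergence. Without constraints and with exact line searches, the Q-order can be as low as one in two or more variables (Yuan [16]; Liu, Li and Wen [8]). With one degree of freedom, however, there is a classical benchmark. If $m=n-1$ and $g$ is affine, then (1.1)–(1.2) reduces to the scalar secant method, whose order is generically $(1+\sqrt5)/2$ [12].

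We ask what becomes of this order when the constraints are curved. The question arises from two facts in [2]. The block of $B_k$ normal to the constraints is absent from (1.3), and by Lemma 1 of that paper it has no effect on the step. One might therefore expect the golden ratio to survive. But tangential steps never remove an error in that block, and on a curved constraint the update feeds this error back into the tangential block.

We show that, for $m=n-1$ and under the two generic conditions (A2) below, the numbers $a_k=-\log|s_k|$ typically obey

$$a_{k+1}=\min\{a_k+a_{k-1},\ \ a_k-2a_{k-1}+4a_{k-2},\ \ a_{k-1}+2a_{k-2}\}+O(1).\tag{1.4}$$

The first entry is the secant recurrence, and the other two come from the normal block. The ratios $a_{k+1}/a_k$ are attracted to the cycle

$$1.4678,\quad 1.6813,\quad 1.4052,\quad 1.2698,\quad 1.6667,\quad 1.5450,\quad 1.2589,$$

which gives R-order $1.46197\ldots$ and Q-order $1.25889\ldots$ (Theorem 3.1). Here "typically" means for almost every $B_0$ and for all $x^0$ in an open set of density one at the solution. The numbers do not depend on the problem or on $n$, and $B_0$ need not be close to $L$. They are the same for BFGS and DFP when $L$ is positive definite, and for Powell's method whether or not it is. In particular, the question in [2] has an affirmative answer for these runs of Powell's method.

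The closest earlier work that we know on uneven convergence consists of the examples of Byrd [4] and Yuan [17]. These are specially constructed runs of reduced Hessian methods, whereas the cycle found here is the typical behavior of the full matrix method.

We then show that, in the same setting, a correction built from stored gradients restores the golden ratio (Theorem 3.2). Finally, for $m=n-1$ and without (A2), every convergent run that eventually satisfies (1.2) and has bounded $B_k$ and $B_k^{-1}$ has R-order at least $1.353$ (Theorem 3.3).

## 2. Notation and assumptions

Throughout, $m=n-1\ge1$ and the following holds.

**(A1)** The functions $f$ and $g$ are $C^3$, $g(x^*)=0$, and $l_x(x^*,\lambda^*)=0$. The $n\times m$ matrix $A=\nabla g(x^*)$ has full rank. With $L=l_{xx}(x^*,\lambda^*)$ and $z$ a unit vector spanning the null space of $A^T$, we have $h\equiv z^TLz>0$.

Define

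$$N(u,v)=\tfrac12A(A^TA)^{-1}\nabla^2g(x^*)[u,v],\qquad w=N(z,z),\qquad \hat w=w-\frac{z^TLw}{h}\,z,$$

$$T=l_{xxx}(x^*,\lambda^*),\qquad \tau=T[z,z,z],\qquad Q=I-zz^T.$$

The feasible curve is $x^*+tz-t^2w+O(t^3)$, so its curvature at $x^*$ is $2|w|$. Except in Lemma 1 and Theorem 3.3, we also assume:

**(A2)** $w\ne0$ and $\tau\ne0$.

For fixed $\phi\in[0,1]$, the Broyden update is

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,vv^T,\qquad v=\frac{y}{s^Ty}-\frac{Bs}{s^TBs}.$$

BFGS is the case $\phi=0$ and DFP is the case $\phi=1$. We treat two methods.

**(U1)** $L$ is positive definite and $B_{k+1}=U(B_k,s_k,y_k)$.

**(U2)** (Powell [11].) $L$ is subject only to (A1), $\phi=0$, and $\eta\in(0,1)$ is fixed. If $s^Ty<\eta\,s^TBs$, the update is *damped*: $y$ is replaced by $\hat y=\psi y+(1-\psi)Bs$, with $\psi$ chosen so that $s^T\hat y=\eta\,s^TBs$.

Both updates are continuous, preserve positive definiteness, and are unchanged when $s$ and $y$ are multiplied by the same nonzero number. We write $\Phi(B,s)$ for the update of $B$ with $y=Ls$, damped if (U2) requires it.

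Let $z(x)$ be the unit null vector of $\nabla g(x)^T$ that is close to $z$. Along a run, put

$$e_k=x^k-x^*,\quad d_k=|s_k|,\quad a_k=-\log d_k,\quad z_k=z(x^k),\quad Q_k=I-z_kz_k^T.$$

Write $s_k=t_ku_k$, where $|u_k|=1$ and $z^Tu_k\ge0$, and let $\omega_k=|u_k-z|$. Also put

$$G_k=\int_0^1l_{xx}(x^k+ts_k,\lambda^{k+1})\,dt,\qquad D_k=B_k-G_{k-1},$$

$$b_k=B_ks_k+Le_k,\qquad J_k=z_{k+1}^TB_{k+1}s_{k+1}.$$

Thus $y_k=G_ks_k$. We write $\asymp$ when each side is $O$ of the other. Asymptotic statements refer to arbitrary sequences of runs and indices, so the estimates are uniform.

The Q-order of a convergent run is $\liminf\log|e_{k+1}|/\log|e_k|$, and its R-order is $\liminf|\log|e_k||^{1/k}$ (cf. [10]). Set

$$r=\frac{13+\sqrt{57}}{14},\qquad \mu=4+7r=\frac{21+\sqrt{57}}2,$$

$$(\pi_0,\dots,\pi_6)=(1,\ r,\ 1+r,\ 2+r,\ 3r,\ 5r,\ 4+5r).$$

A run *follows the seven-cycle* if it is well defined, does not terminate, and there are $k_0$ and $\Lambda>0$ such that

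$$\lim_{j\to\infty}\mu^{-j}\log|e_{k_0+7j+i}|=-\Lambda\pi_i,\qquad i=0,\dots,6.\tag{2.1}$$

Such a run has R-order $\mu^{1/7}$ and Q-order $\mu/\pi_6=(141+\sqrt{57})/118>1$. In particular it is Q-superlinear.

A set has *density one* at $x^*$ if the fraction of the ball $|x-x^*|<\varepsilon$ that it occupies tends to one as $\varepsilon\to0$.

## 3. The order of convergence

Lemmas 1–3 derive (1.4), and Lemma 4 finds its attracting cycle. Lemmas 5 and 6 show that typical runs reach this cycle. In the first lemma, (3.1) and (3.5) adapt arguments of [2] and [11].

**Lemma 1.** *Let $x^k\to x^*$, with $B_k$ and $B_{k+1}$ in a compact set of positive definite matrices. Then, for bounded $u$ and $v$,*

$$d_k\asymp|e_k|,\qquad d_{k+1}\asymp|J_k|+|g(x^{k+1})|=O(d_k),\qquad g(x^{k+1})=O(d_k^2),\tag{3.1}$$

$$z_k=z-2N(z,e_k)+O(d_k^2),\qquad d_{k+1}\omega_{k+1}=O(d_k^2),\tag{3.2}$$

$$Q_{k+1}s_{k+1}=-N(s_k,s_k)+O(d_k^3),\tag{3.3}$$

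$$u^T(G_k-L)v=\tfrac12T[u,v,e_k+e_{k+1}]-2b_k^TN(u,v)+o(d_k),\tag{3.4}$$

$$J_k=z_{k+1}^T(B_k-G_k)s_k.\tag{3.5}$$

*If moreover $B_ks_{k-1}=y_{k-1}$, then*

$$J_k/t_k=(z_{k+1}-u_{k-1})^TD_k(u_k-u_{k-1})+z_{k+1}^T(G_{k-1}-G_k)u_k.\tag{3.6}$$

*Proof.* The step solves
$$z_k^TB_ks_k=-z_k^T\nabla f(x^k),\qquad \nabla g(x^k)^Ts_k=-g(x^k).$$
The matrix of this system and its inverse are bounded. By (A1), the map $x\mapsto(z(x)^T\nabla f(x),g(x))$ vanishes at $x^*$ and has there the nonsingular Jacobian with rows $z^TL$ and $A^T$. Also
$$g(x^{k+1})=\tfrac12\nabla^2g(x^*)[s_k,s_k]+O(d_k^3).$$
These facts give (3.1) and (3.3).

Differentiating $\nabla g(x)^Tz(x)=0$ and $|z(x)|=1$ gives the first part of (3.2). The second follows from (3.3) and
$$\omega_{k+1}\le\sqrt2\,|Qu_{k+1}|\le\sqrt2\,|Q_{k+1}u_{k+1}|+O(d_{k+1}).$$

By (1.1), $A(\lambda^{k+1}-\lambda^*)=-b_k+O(d_k^2)$. Since $\nabla^2g(x^*)[u,v]=2A^TN(u,v)$, expanding $l_{xx}$ about $(x^*,\lambda^*)$ gives (3.4).

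Next, $l_x(x^{k+1},\lambda^{k+1})=(G_k-B_k)s_k$ and $J_k=-z_{k+1}^Tl_x(x^{k+1},\lambda^{k+1})$. This is (3.5). Under the last hypothesis the symmetric matrix $D_k$ annihilates $u_{k-1}$, and (3.6) follows. ∎

**Lemma 2.** *Let $\bar B$ be positive definite with $\bar Bz=Lz$. Suppose that $e_{k-1}$, $d_k/d_{k-1}$, $\omega_{k-1}$ and $\omega_k$ tend to zero, and that $B_{k-1},B_k\to\bar B$. Then updates $k-1$ and $k$ are eventually undamped, and*

$$|B_{k+1}-B_k|=O(d_{k-1}+\omega_{k-1}+\omega_k),\tag{3.7}$$

$$z_{k+1}^T(G_{k-1}-G_k)u_k=-\tfrac12\tau t_{k-1}(1+o(1)).\tag{3.8}$$

*Proof.* For $j=k-1,k$, both $u_j^TB_ju_j$ and $u_j^TG_ju_j$ tend to $h$, so there is no damping. The map $U$ is smooth near $(\bar B,z,Lz)$, and $U(B,u,Bu)=B$. Hence $|B_{k+1}-B_k|=O(|(B_k-G_k)u_k|)$. Now (3.7) follows from
$$(B_k-G_k)u_k=D_k(u_k-u_{k-1})+(G_{k-1}-G_k)u_k.$$
For (3.8), use (3.4) together with $G_k-L=O(d_k)$ and
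$$e_{k-1}+e_k=-t_{k-1}(z+o(1)),\qquad b_{k-1}=(B_{k-1}-L)s_{k-1}+Le_k=o(d_{k-1}).\qquad∎$$

For the next two lemmas, fix a positive definite matrix $\bar B$ such that

$$\bar Bz=Lz,\qquad c\equiv w^T(\bar B-L)w\ne0.$$

Thus $\bar B$ differs from $L$ only in its normal block. Define

$$\Delta_k=|e_{k-2}|+\frac{d_{k-1}}{d_{k-2}}+\frac{d_k}{d_{k-1}}+\sum_{j=k-2}^k\big(\omega_j+|B_j-\bar B|\big),$$

$$X_k=a_k+a_{k-1},\qquad Y_k=a_k-2a_{k-1}+4a_{k-2},\qquad Z_k=a_{k-1}+2a_{k-2}.$$

**Lemma 3.** *There are constants $\Delta^*,K>0$ with the following property. Suppose that $\Delta_k\le\Delta^*$ and that one of $X_k,Y_k,Z_k$ is smaller than both others by at least $K$. Then update $k$ is undamped, $s_{k+1}\neq0$, and*

$$|a_{k+1}-\min\{X_k,Y_k,Z_k\}|\le K,$$

$$\omega_{k+1}\le Kd_k/d_{k-1},\qquad |B_{k+1}-B_k|\le K(d_{k-1}+\omega_{k-1}+\omega_k).$$

*Proof.* Let $\Delta_k\to0$, and put $\theta_j=t_{j-1}^2/t_j$ for $j=k-1,k$. By (3.3), $Q_ju_j=-\theta_j(w+o(1))$. Since $u_j\to z$ and $w\neq0$, we have $\theta_j\to0$. Moreover $z_j-z=O(d_j)$, and $d_j=|\theta_j|(d_j/d_{j-1})^2=o(|\theta_j|)$. Therefore
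$$u_j-z=-\theta_j(w+o(1)),\qquad z_{k+1}-z=o(|\theta_{k-1}|).$$

Insert these relations and (3.8) in (3.6). Since $D_k\to\bar B-L$, we obtain

$$J_k=-\tfrac12\tau\,t_kt_{k-1}+c\,t_k\theta_{k-1}^2-c\,t_k\theta_{k-1}\theta_k+o(M_k),\tag{3.9}$$

where $M_k=\exp(-\min\{X_k,Y_k,Z_k\})$. The three explicit terms have moduli $\frac12|\tau|\exp(-X_k)$, $|c|\exp(-Y_k)$ and $|c|\exp(-Z_k)$. If the gap in the hypothesis is a large enough constant, one term dominates, and $|J_k|\asymp M_k\ge d_kd_{k-1}$.

Since $d_k^2=o(d_kd_{k-1})$, (3.1) gives $d_{k+1}\asymp M_k$. The remaining claims follow from (3.2) and Lemma 2. ∎

Without its error term, (1.4) has a geometric solution on the $Y$ branch. Its ratio $1.478\ldots$ is the real root of $\xi^3-\xi^2+2\xi-4$. The other two roots have modulus $1.645\ldots$, so this solution is unstable. The next lemma finds a stable one.

**Lemma 4.** *There is $\Delta^{**}>0$ with the following property. Suppose that $\Delta_k\le\Delta^{**}$ and that $p=a_{k-2}$ and $q=a_{k-1}$ satisfy*

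$$1.35\le q/p\le1.49,\qquad |a_k-p-q|\le K.\tag{3.10}$$

*Then the run follows the seven-cycle, no later update is damped, and $\omega_j\to0$. The matrices converge to a limit $B_\infty\neq L$ with $B_\infty z=Lz$.*

*Proof.* First ignore the bounded errors. Starting from $p,q,p+q$, the recurrence produces the following table. The minimum in each row is boxed and is the value of $a_{j+1}$.

| $j$ | $X_j$ | $Y_j$ | $Z_j$ |
|---|---|---|---|
| $k$ | $p+2q$ | $5p-q$ | $\boxed{2p+q}$ |
| $k+1$ | $3p+2q$ | $\boxed{3q}$ | $p+3q$ |
| $k+2$ | $2p+4q$ | $\boxed{5q}$ | $4p+3q$ |
| $k+3$ | $8q$ | $8p+3q$ | $\boxed{4p+5q}$ |
| $k+4$ | $4p+10q$ | $\boxed{4p+7q}$ | $11q$ |
| $k+5$ | $8p+12q$ | $\boxed{17q-4p}$ | $4p+15q$ |
| $k+6$ | $\boxed{24q}$ | $4p+23q$ | $12p+17q$ |

Under (3.10), each boxed entry is smaller than the others in its row by at least $0.02p$. Each term of the resulting sequence is at least $1.2$ times its predecessor.

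If $\Delta^{**}$ is small, then $p$ is large. So, as long as $\Delta_j\le\Delta^*$, Lemma 3 applies row by row, and the true values differ from the tabulated ones by $O(K)$. In particular $p'=a_{k+5}$ and $q'=a_{k+6}$ satisfy

$$\begin{pmatrix}p'\\q'\end{pmatrix}=\begin{pmatrix}4&7\\-4&17\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}+O(K).\tag{3.11}$$

The map $\xi\mapsto(17\xi-4)/(7\xi+4)$ sends $[1.35,1.49]$ into $[1.40,1.48]$. In the last row the minimum is $X_{k+6}$, so Lemma 3 gives $|a_{k+7}-p'-q'|\le K$. Hence (3.10) holds again at $k+7$, with $p'\ge13p$, and the table repeats.

We must check that $\Delta_j$ stays small. Suppose $\Delta_j\le\Delta^*$ for $k\le j\le i$. Then $d_{j+1}\le d_j^{1.1}$ for $k-2\le j\le i$. Over this range, the sums of $d_j$ and of $d_{j+1}/d_j$ are therefore $O(\Delta_k^{0.1})$, uniformly in $i$. By Lemma 3, so are the sums of $\omega_{j+1}$ and $|B_{j+1}-B_j|$. Thus $\Delta_{i+1}=O(\Delta_k^{0.1})\le\Delta^*$ if $\Delta^{**}$ is small, and the induction continues indefinitely.

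The same sums show that $\omega_j\to0$ and that $B_j$ has a limit $B_\infty$ close to $\bar B$, hence different from $L$. Passing to the limit in $B_{j+1}u_j=G_ju_j$ gives $B_\infty z=Lz$.

The matrix in (3.11) has eigenvalues $\mu$ and $\mu'=(21-\sqrt{57})/2\in(1,7)$, and $(1,r)$ is an eigenvector for $\mu$. The successive pairs consequently satisfy
$$(p_j,q_j)=\Lambda\mu^j(1,r)+O(\mu'^{\,j}).$$
Since $p_{j+1}\ge13p_j$, we have $\Lambda>0$. The table and $|e_j|\asymp d_j$ now give (2.1). ∎

We next follow a run through its first iterations. Their leading coefficients depend only on the matrix $C$ in use at the first nearly tangential step.

Given a positive definite $C$, let $\beta_0=z^TCz$. Under (U1), put $j=0$ and $\beta=\beta_0$. Under (U2), let $j\ge0$ be the least integer with $\eta^{j+1}\beta_0<h$, and put $\beta=\eta^j\beta_0$. If $\beta\ne h$, then also $\beta_0\ne h$, and we define

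$$\chi=\frac{(C-L)z}{\beta_0-h},\qquad E=U(C,z,Lz)-L,\qquad \gamma=\frac{\tau\beta}{2h(\beta-h)}+2\chi^T\hat w,$$

$$\sigma=\hat w+\gamma z,\qquad \nu=N(\sigma,\sigma),\qquad C'=\Phi(L+E,\sigma),\qquad \bar B=U(C',z,Lz).$$

Note that $z^T\chi=1$ and $Ez=0$. We call $C$ *admissible* if $\beta\ne h$ and the following four numbers are nonzero:

$$F_1=\Big(2-\frac{h^2}{(\beta-h)^2}\Big)w^TEw+\tfrac12T[z,z,\sigma],\qquad F_2=z^T(C'-L)z,$$

$$F_3=\nu^T(\bar B-L)\nu,\qquad F_4=w^T(\bar B-L)w.$$

**Lemma 5.** *Consider a sequence of runs with a parameter $\varepsilon\to0$. Suppose that at some fixed index $i$ we have $|e_i|\asymp\varepsilon$, $\omega_i=O(\varepsilon)$ and $B_i\to C$, where $C$ is admissible. Then, for small $\varepsilon$, the hypotheses of Lemma 4 hold at a later index.*

*Proof.* By (3.5), $J_i=t_i(z^TCz-h+o(1))$. Lemma 1 gives $d_{i+1}\asymp\varepsilon$ and $\omega_{i+1}=O(\varepsilon)$, and we have $B_{i+1}\to\Phi(C,z)$.

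A damped update along $z$ multiplies $z^TCz$ by $\eta$, multiplies $(C-L)z$ by a scalar, and preserves $C-Czz^TC/(z^TCz)$. It therefore preserves $\chi$ and $E$. After $j$ such steps we may renumber so that $i=1$, $z^TCz=\beta$, and update 1 is undamped.

*Steps 1 and 2.* Put $t=t_2$. As above, $|t|\asymp\varepsilon$ and $\omega_2=O(\varepsilon)$. Also $B_2,B_3\to L+E$, and update 2 is undamped. By (3.6), $J_2=O(\varepsilon^2)$, so $e_3=O(\varepsilon^2)$.

We have both $J_1=t_1(\beta-h+o(1))$ and, by definition, $J_1=t(h+o(1))$. Hence, up to terms $o(\varepsilon)$,

$$t_1=\frac{ht}{\beta-h},\qquad e_2=-tz,\qquad e_1=-\frac{\beta t}{\beta-h}z,\qquad b_1=t(h\chi-Lz),\qquad b_2=0.$$

Since $(h\chi-Lz)^Tw=h\chi^T\hat w$, formulas (3.4) and (3.6) give

$$J_2=-h\gamma t^2+o(\varepsilon^2).\tag{3.12}$$

Thus $z^TLs_3=-h\gamma t^2+o(\varepsilon^2)$, while $Qs_3=-t^2w+o(\varepsilon^2)$ by (3.3). It follows that
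$$s_3=-t^2(\sigma+o(1)).$$
This step is not tangential, and $B_4\to C'$.

*Step 3.* By (3.2) and (3.3),
$$u_2=z+(2t-t_1^2/t)w+o(\varepsilon),\qquad z_4=z+O(\varepsilon^2).$$
Using $D_3u_2=0$, $D_3\to E$ and (3.4), we obtain
$$J_3=(z_4-u_2)^TD_3s_3+z_4^T(G_2-G_3)s_3=t^3(F_1+o(1)).$$
So $d_4\asymp\varepsilon^3$. By (3.3), $u_4-z=-(t^4/t_4)(\nu+o(1))$, where $|t^4/t_4|\asymp\varepsilon$.

*Step 4.* By (3.5), $J_4=t_4(F_2+o(1))$. Hence $d_5\asymp\varepsilon^3$ and $\omega_5=O(\varepsilon^3)$.

Update 4 is undamped. To see this under (U2), put $B=L+E$, and let $\hat y$ be the vector, damped or not, used to form $C'$. Then $z^T\hat y=z^TB\sigma$ and $\sigma^T\hat y\ge\eta\,\sigma^TB\sigma$. Since $\sigma$ is not parallel to $z$, the Cauchy–Schwarz inequality gives
$$z^TC'z\le h+(\eta^{-1}-1)\frac{(z^TB\sigma)^2}{\sigma^TB\sigma}<\frac h\eta .$$
Consequently $B_5,B_6\to\bar B$, and update 5 is also undamped.

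*Step 5.* By (3.6), $J_5/t_5=(t^4/t_4)^2(F_3+o(1))+O(\varepsilon^3)$. Hence $d_6\asymp\varepsilon^5$ and $\omega_6=O(\varepsilon)$.

*Step 6.* The first term of (3.6) is $O(\varepsilon^4)$. The second has exact order $\varepsilon^3$, by (3.8). Hence $d_7\asymp\varepsilon^8$, $\omega_7=O(\varepsilon^2)$ and $B_7\to\bar B$.

Now $\Delta_7\to0$ and $c=F_4\neq0$, so Lemma 3 is available. We apply it three times. In units of $\log(1/\varepsilon)$, and up to bounded errors, the triples $(X_k,Y_k,Z_k)$ for $k=7,8,9$ are
$$(13,10,11),\qquad(18,14,18),\qquad(24,26,26).$$
Thus $a_9/a_8\to1.4$, $|a_{10}-a_9-a_8|\le K$ and $\Delta_{10}\to0$. These are the hypotheses of Lemma 4 with $k=10$. ∎

For later use, call $R(\gamma,\beta,E)\neq0$ a *monotone condition* if $R$ is a polynomial in $\gamma$, $1/(\beta-h)$ and $E$ that is strictly monotone in $\gamma$. Since $\tau\ne0$, the condition $F_1\neq0$ is of this kind.

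**Lemma 6.** *Almost every positive definite $C$ is admissible. For almost every pair $(B,s)$ with $B$ positive definite, $\Phi(B,s)$ is admissible. Both statements remain true if finitely many further monotone conditions are imposed.*

*Proof.* The second statement needs care, because undamped updates take their values in the hypersurface
$$\mathcal H=\{C=C^T:\det(C-L)=0\}.$$

(a) For each of the two formulas for $C'$, undamped and damped, $F_2,F_3,F_4$ are rational functions of $\gamma$ and of the symmetric matrix $E$ with $Ez=0$. We show that none vanishes identically. Take $E=MQ$, with $M>0$ so large that $B=L+E$ is positive definite.

In the undamped formula, let $\gamma\to\infty$. Then $\sigma/\gamma\to z$, both $C'$ and $\bar B$ tend to $B$, and $\nu/\gamma^2\to w$. Since $(C'-L)\sigma=0$, we have $\gamma^2F_2=\hat w^T(C'-L)\hat w$. So $\gamma^2F_2$, $\gamma^{-4}F_3$ and $F_4$ all tend to $M|w|^2\ne0$.

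In the damped formula, fix $\gamma\ne0$ with $\nu\ne0$, and let $M\to\infty$. Then
$$F_2=\frac{(\eta^{-1}-1)h^2\gamma^2}{\sigma^TB\sigma}>0,\qquad \frac{\hat y}M\to\eta w,\qquad C'z\to Lz,$$
and both $C'/M$ and $\bar B/M$ tend to $Q-(1-\eta)ww^T/|w|^2$. This limit is positive definite on $z^\perp$, so $F_3,F_4>0$ for large $M$.

The product $\Theta(\gamma,E)$ of the numerators of these rational functions is therefore a nonzero polynomial.

(b) Every excluded $C$ satisfies, for some $j\ge0$, one of the equations
$$\beta=h,\qquad \Theta(\gamma,E)=0,\qquad R(\gamma,\beta,E)=0,$$
where $R$ ranges over the monotone conditions. Clearing denominators gives countably many polynomial equations $\Psi(C)=0$. We claim that no $\Psi$ vanishes identically on $\mathcal H$.

Put $\alpha=\beta_0-h$, $\xi=\chi-Lz/h$ and $\kappa=\alpha-(1-\phi)\alpha^2/\beta_0$. Substituting $Cz=\beta_0Lz/h+\alpha\xi$ in the definition of $E$ gives

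$$C-L=E-\kappa\,\xi\xi^T+\alpha\chi\chi^T.\tag{3.13}$$

Conversely, (3.13) defines a symmetric $C$ with any prescribed $\alpha>0$, $\xi\perp z$, and symmetric $E$ satisfying $Ez=0$.

Choose $E$ with $w^TEw>0$ and $\Theta(\cdot,E)\not\equiv0$. For small $\alpha>0$ we have $\kappa>0$ and $\beta\ne h$. Take
$$\xi=\pm\frac{Ew}{\sqrt{\kappa\,w^TEw}}.$$
Then $E-\kappa\xi\xi^T$ annihilates both $z$ and $w$, so $C\in\mathcal H$ for either sign.

The two matrices share $\beta$ and $E$, and their values of $\gamma$ differ by $4\sqrt{w^TEw/\kappa}$. A function strictly monotone in $\gamma$ cannot vanish at both. The difference tends to infinity as $\alpha\to0$, so for small $\alpha$ the two values are not both roots of $\Theta(\cdot,E)$. This proves the claim, and with it the first statement.

(c) Fix $\Psi$. Choose $C\in\mathcal H$ with $\Psi(C)\neq0$, and $s\neq0$ with $(C-L)s=0$. After a small simultaneous rotation of $C-L$ and $s$, we may assume $s^TLs\ne0$. Then $U(C,s,Ls)=C$. So the rational function $(B,s)\mapsto\Psi(U(B,s,Ls))$ is not identically zero, and its zeros form a null set. This settles the pairs whose update is undamped.

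For damped pairs, fix $s$. From $C=\Phi(B,s)$ we can recover $B$ by smooth formulas. First $s^TBs=s^TCs/\eta$, which determines $\psi\in(0,1)$. Then
$$Bs=Ls+\frac{(C-L)s}{1-\psi},\qquad B=C-\frac{Css^TC}{s^TCs}+\frac{Bss^TB}{s^TBs}.$$
This inverse map takes null sets to null sets. Fubini's theorem completes the proof. ∎

**Theorem 3.1.** *Let $m=n-1$, assume* (A1) *and* (A2)*, and use* (U1) *or* (U2)*. For almost every positive definite $B_0$ there is an open set $\Omega$, of density one at $x^*$, such that the run from every $x^0\in\Omega$ follows the seven-cycle. In particular it converges Q-superlinearly, with*

$$\text{R-order}=\Big(\frac{21+\sqrt{57}}2\Big)^{1/7},\qquad \text{Q-order}=\frac{141+\sqrt{57}}{118}.$$

*The steps become tangential, only finitely many updates are damped, and $B_k\to B_\infty$ with $B_\infty z=Lz$ and $B_\infty\ne L$.*

*If $B_0$ is admissible, the same conclusions hold for every feasible $x^0\ne x^*$ sufficiently close to $x^*$.*

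*Proof.* For feasible $x^0$ we have $Q_0s_0=0$, so $\omega_0=O(|e_0|)$. Lemmas 5 and 4 then apply to every sequence of feasible starting points tending to $x^*$, with $C=B_0$. This proves the last statement.

For $v\in\mathbb R^n$, define $s(v)$ by $A^Ts=-A^Tv$ and $z^TB_0s=-z^TLv$. The map $v\mapsto s(v)$ is a linear bijection. Call $v$ *good* if $z^T(B_0-L)s(v)\ne0$ and $\Phi(B_0,s(v))$ is admissible. By Lemma 6 and Fubini's theorem, for almost every $B_0$ almost every $v$ is good.

Let $v$ be good, and let $x^0=x^*+\varepsilon v'$ with $\varepsilon\to0$ and $v'\to v$. Then
$$s_0/\varepsilon\to s(v),\qquad J_0/\varepsilon\to z^T(B_0-L)s(v)\neq0.$$
Hence $|e_1|\asymp\varepsilon$, $\omega_1=O(\varepsilon)$ and $B_1\to\Phi(B_0,s(v))$, and Lemmas 5 and 4 apply.

Since the sequence was arbitrary, there are an open neighborhood $V$ of $v$ and $\varepsilon_v>0$ such that the conclusions hold on
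$$\{x^*+\varepsilon v':v'\in V,\ 0<\varepsilon<\varepsilon_v\}.$$
Let $\Omega$ be the union of these open sets. The indicator function of $(\Omega-x^*)/\varepsilon$ tends to one at every good $v$. By dominated convergence, $\Omega$ has density one at $x^*$. ∎

As an example, apply BFGS with $B_0=2I$ to

$$\text{minimize }\tfrac12(x_1^2+x_2^2)+\tfrac13x_1^3\quad\text{subject to } x_2+x_1^2=0.$$

At $x^*=0$ we have $L=I$, $z=(1,0)^T$, $w=(0,1)^T$ and $\tau=2$. One finds $\beta=\gamma=2$, $E=\operatorname{diag}(0,1)$, $\bar B=\operatorname{diag}(1,25/17)$, and
$$(F_1,F_2,F_3,F_4)=(3,\ 2/15,\ 128/17,\ 8/17).$$
So $B_0$ is admissible. From $x^0=(\varepsilon,-\varepsilon^2)$, each error has the exact order of a power of $\varepsilon$ as $\varepsilon\to0$. The exponents are
$$1,\ 1,\ 2,\ 3,\ 3,\ 5,\ 8,\ 10,\ 14,\ 24,\ 34,\ 42,\ 70,\ 110,\ 138,\ 198,\ 336,\ \dots$$
in place of the Fibonacci numbers of the secant method.

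By (3.9), the loss of order needs both an error in the normal block and a sufficient deviation of the steps from the tangent. The deviation can be reduced using information already at hand. For $k\ge1$, let $\tilde s_k$ be the step given by (1.1), and put

$$\rho_k=\frac{s_{k-1}^T\tilde s_k}{|s_{k-1}|^2},\qquad \zeta_k=\rho_k\big(\nabla g(x^k)-\nabla g(x^{k-1})\big)^T\big(\tilde s_k-\tfrac12\rho_ks_{k-1}\big).$$

The *corrected method* obtains $s_k$ and $\lambda^{k+1}$ by solving (1.1) again, with $g(x^k)+\zeta_k$ in place of $g(x^k)$. This costs one more solve with the same matrix and no further evaluations. It is a second order correction in the sense of Fletcher [7] and Mayne and Polak [9], with the second order term estimated from past data, as in tensor methods [13].

**Theorem 3.2.** *Under the assumptions of Theorem* 3.1*, for almost every positive definite $B_0$ and all $x^0$ in an open set of density one at $x^*$, the corrected method converges to $x^*$ and*

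$$\frac{|e_{k+1}|}{|e_k|\,|e_{k-1}|}\to\frac{|\tau|}{2h}.$$

*Its Q-order and R-order are then both $(1+\sqrt5)/2$.*

*Proof.* We have $\zeta_k=O(|\tilde s_k|^2)$, so $s_k=\tilde s_k+O(|\tilde s_k|^2)$. The proofs of Lemmas 1 and 2 remain valid, with the exception of (3.3).

Let $\bar s_k=\rho_ks_{k-1}$ be the projection of $\tilde s_k$ on the previous step. Taylor expansion gives
$$\zeta_k=\nabla^2g(x^k)[\bar s_k,\tilde s_k-\tfrac12\bar s_k]+O(d_{k-1}d_k^2),$$
$$g(x^{k+1})=\tfrac12\nabla^2g(x^k)[\tilde s_k-\bar s_k,\tilde s_k-\bar s_k]+O(d_{k-1}d_k^2).$$
Since $|\tilde s_k-\bar s_k|\le|\tilde s_k-t_ku_{k-1}|$, we obtain in place of (3.3)

$$g(x^{k+1})=O\big(d_k^2(d_{k-1}+\omega_{k-1}^2+\omega_k^2)\big),\qquad \omega_{k+1}=O\Big(\frac{|g(x^{k+1})|}{d_{k+1}}+d_{k+1}\Big).\tag{3.14}$$

(a) Fix a positive definite $\bar B$ with $\bar Bz=Lz$, and put
$$\Gamma_k=|e_{k-1}|+\frac{d_k}{d_{k-1}}+\sum_{j=k-1}^k\Big(\frac{\omega_j^2}{d_j}+|B_j-\bar B|\Big).$$
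As $\Gamma_k\to0$, the first term of (3.6) is $o(d_{k-1})$. Lemma 2 and (3.14) give

$$J_k=-\tfrac12\tau t_kt_{k-1}(1+o(1)),\qquad d_{k+1}\asymp d_kd_{k-1},\tag{3.15}$$

$$\omega_{k+1}=O(d_k),\qquad \omega_{k+1}^2/d_{k+1}=O(d_k/d_{k-1}),\qquad |B_{k+1}-B_k|=O(d_{k-1}^{1/2}).$$

While these estimates apply, the $d_j$ decrease at least geometrically, so the total change in the matrices is $O(\Gamma_k^{1/2})$. By induction, if $\Gamma_k$ is small enough, then $\Gamma_j=O(\Gamma_k^{1/2})$ for all $j\ge k$.

The matrices then have a positive definite limit $B_\infty$, with $B_\infty z=Lz$. Taking $\bar B=B_\infty$, we have $\Gamma_j\to0$. Since $J_j/t_{j+1}\to h$ and $|e_j|/d_j\to1$, (3.15) gives the asserted limit. The orders follow from $a_{j+1}=a_j+a_{j-1}+O(1)$.

(b) It remains to show that typical runs make some $\Gamma_k$ small. In the setting of Lemma 5, the proof is unchanged up to (3.12). Since $\zeta_2=t^2A^Tw+o(\varepsilon^2)$, we have $s_2-\tilde s_2=-t^2(\hat w+o(1))$. Carrying the expansions above one order further gives $g(x^3)=t^3(A^T\nu'+o(1))$, where $\nu'\perp z$ is defined by
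$$A^T\nu'=\Big(\frac16+\frac{h}{4(\beta-h)}\Big)\nabla^3g(x^*)[z,z,z]-\nabla^2g(x^*)[z,\hat w].$$
The vector $\nu'$ depends on $C$ only through $\beta$. So
$$\gamma\ne0,\qquad F_5\equiv\tfrac12\tau\gamma^3+\nu'^TE\nu'\ne0$$
are monotone conditions, and we impose them.

By (3.12), $t_3=-\gamma t^2(1+o(1))$ and $u_3-z=(t/\gamma)(\nu'+o(1))$. From (3.6), (3.8) and (3.14) we get $d_4\asymp\varepsilon^3$ and $\omega_4=O(\varepsilon^2)$. At the next step the same formulas give
$$J_4/t_4=(t/\gamma)^2(F_5+o(1)),\qquad d_5\asymp\varepsilon^5,\qquad\omega_5=O(\varepsilon^3).$$
The matrices $B_2,\dots,B_5$ all tend to $L+E$. Hence $\Gamma_5\to0$ with $\bar B=L+E$.

By Lemma 6, the construction of $\Omega$ in Theorem 3.1 now applies without change. ∎

Theorems 3.1 and 3.2 exclude some starting points, and we have not shown that the excluded set has measure zero. They also exclude problems with $\tau=0$, such as those in which $f$ and $g$ are both quadratic. The last theorem gives a weaker bound for the uncorrected method that needs neither exclusion.

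**Theorem 3.3.** *Let $m=n-1$ and assume* (A1)*. Suppose that a nonterminating run of* (1.1) *converges to $x^*$, that the $B_k$ lie in a compact set of positive definite matrices, and that* (1.2) *holds for all large $k$. Then the R-order is at least $1.3532\ldots$, the positive root of $\xi^4=\xi+2$.*

*Proof.* By Lemma 1, each of $|z_{k+1}-u_{k-1}|$, $|G_{k-1}-G_k|$ and $d_k$ is $O(d_{k-2}^2/d_{k-1})$. So (3.1) and (3.6) give
$$d_{k+1}=O(d_kd_{k-2}^2/d_{k-1}).$$
The same estimate one step earlier reads $d_k/d_{k-1}=O(d_{k-3}^2/d_{k-2})$. Hence $d_{k+1}=O(d_{k-2}d_{k-3}^2)$.

For a suitable constant $K'$, the numbers $a_k'=a_k-K'$ are therefore eventually positive and satisfy $a'_{k+1}\ge a'_{k-2}+2a'_{k-3}$. By induction they are bounded below by a positive multiple of $\xi^k$. ∎
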